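\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\overline{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Law}{\operatorname{Law}}
\allowdisplaybreaks

\title{A Massera Theorem in the Besicovitch Sense for Scalar, Tridiagonal and One-Dimensional Parabolic Stochastic Equations, with Applications to Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
By a theorem of Massera, every bounded solution of a scalar periodic differential equation is asymptotically periodic. The Bohr almost periodic analogue is false. We prove that an analogue holds, with or without noise, when almost periods are measured in the Besicovitch seminorm. Let the coefficients be locally Lipschitz in the state, and let their time dependence be a Besicovitch limit of trigonometric polynomials plus a $(\mu,\nu)$-ergodic term, with values in a compact set. We show that every solution that is bounded in probability on time average is Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution, in the sense of Li, Cao and Li, for three classes: scalar It\^o equations; cooperative chains, strictly coupled in one direction, with local noise and with delays only on links without feedback; and Neumann reaction--diffusion equations on an interval with additive noise. No smallness, stability, separation or nondegeneracy of the noise is assumed. Conversely, among strongly connected neural network architectures, the conclusion holds for all weights exactly for the undelayed sign-symmetric paths.
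\end{abstract}

\section{Introduction}

A basic question about a forced system is whether its bounded solutions inherit the recurrence of the forcing. For scalar periodic equations, Massera \cite{Ma} showed that every bounded solution converges to a periodic one. The same holds for periodic tridiagonal cooperative systems \cite{Sm,Smi} and for periodic parabolic equations on an interval \cite{BPS}. With Bohr almost periodic forcing the statement fails already in dimension one \cite{Op}. The standard substitute is the theory of Shen and Yi \cite{SY}, carried over to tridiagonal systems by Wang \cite{Wa}: an $\omega$-limit set contains at most two minimal sets, and these are almost automorphic. This describes limit sets, but it does not provide almost periods for a given bounded solution. Cheban \cite{Ch} has recently considered the scalar question for remotely almost periodic functions.

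For stochastic equations, almost periodicity in distribution has been obtained under additional mechanisms, such as Favard separation \cite{LW} or Lyapunov and Doeblin conditions \cite{FQZ}. Building on \cite{LiW}, Li, Cao and Li \cite{LCL} introduced Besicovitch $(\mu,\nu)$-pseudo almost periodic processes. They showed that a delayed stochastic neural network has such a solution if its weights are small enough for a contraction argument.

The definition in \cite{LCL} asks only for relatively dense almost periods in the Besicovitch seminorm. This is weaker than approximation by trigonometric polynomials \cite{Be}. For functions, the weaker notion is studied in \cite{Ber} and is called mean almost periodicity in \cite{LSS}. Our purpose is to show that Massera's theorem survives in this weaker class. We assume throughout that the time dependence has relatively compact range and is a Besicovitch limit of trigonometric polynomials plus a $(\mu,\nu)$-ergodic term.

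On the one hand, we prove that \emph{every} solution that is bounded in probability on time average is Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution, for three classes of equations with locally Lipschitz coefficients (Theorem \ref{main}). These are scalar It\^o equations, the cooperative chains \eqref{chain} with local noise and with delays only on links without feedback, and the Neumann reaction--diffusion equations \eqref{pde} with additive noise. The solution may be unstable and the noise may vanish. To our knowledge the result is new even for a scalar equation $x'=b(t,x)$ with Bohr almost periodic $b$.

On the other hand, we determine the strongly connected neural network architectures that have this property for all weights. They are exactly the undelayed paths whose opposite links have equal signs (Theorem \ref{arch}). In particular, any delay inside a feedback loop destroys the property. Examples show that the solution need not have a mean value, and that the theorem fails if the coefficients are only assumed to lie in the weaker class. Unlike \cite{LCL}, we do not treat delayed noise, and we claim neither uniqueness nor stability.

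The proof uses several known ideas. Counting sign changes is due to Schwarz \cite{Sc} and Smillie \cite{Sm}, and we use Angenent's form \cite{An} of the parabolic zero number. It is classical that ergodic measures of order-preserving scalar random systems are carried by graphs \cite{Ar}. We also use the conditional copies of Yamada and Watanabe \cite{YW} and the pair argument of Gy\"ongy and Krylov \cite{GK}. The graph property alone is not enough, because a given solution may follow infinitely many stationary regimes over successive time scales. The main new step is that a tight family of regimes is relatively compact for convergence in probability (Lemma \ref{compact}), so that its members have common almost periods.

Section 2 contains the definitions and the models. Section 3 proves an abstract criterion. Section 4 applies it and classifies the architectures. Section 5 gives examples, and Section 6 concludes.

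\section{Preliminaries and model description}

All functions of time are Borel measurable. Put
\[
\M(g)=\limsup_{l\to\infty}\frac1{2l}\int_{-l}^l g(t)\dd t,\qquad \|f\|_{B^p}=\M(\|f\|^p)^{1/p}.
\]

\begin{definition}\label{dfun}
A function $f$ with values in a Banach space is \emph{classical Besicovitch almost periodic} if it is a $\|\cdot\|_{B^1}$-limit of trigonometric polynomials. As in \cite{LCL}, a bounded function $f$ is \emph{Besicovitch almost periodic} if, for each $\varepsilon>0$, the set $\{\tau:\|f(\cdot+\tau)-f\|_{B^p}<\varepsilon\}$ is relatively dense and contains a neighbourhood of $0$. For bounded $f$ this does not depend on $p\in[1,\infty)$.
\end{definition}

Let $\mu,\nu$ be positive measures on $\R$ of infinite mass that are finite on bounded sets. We always assume the following two conditions from \cite{LCL}.
\begin{itemize}
\item[$(A_1)$] $\limsup_{l\to\infty}\mu([-l,l])/\nu([-l,l])<\infty$.
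\item[$(A_2)$] For each $s\in\R$ there are a constant $C$ and a bounded interval $J$ such that $\mu(B+s)\le C\mu(B)$ and $\nu(B+s)\le C\nu(B)$ for all Borel sets $B$ disjoint from $J$.
\end{itemize}
Let $\mathcal O(\mu,\nu)$ be the set of bounded $g\ge0$ with $\int_{[-l,l]}g\dd\mu=o(\nu([-l,l]))$. On a metric space, $d_{BL}(P,Q)$ is the supremum of $|\int\phi\dd(P-Q)|$ over all $1$-Lipschitz $\phi$ with $|\phi|\le1$.

\begin{definition}[\cite{LiW,LCL}]\label{dproc}
A process $X$ is \emph{Besicovitch almost periodic in distribution} if, for each $\varepsilon>0$, the numbers $\tau$ with
\[
\M\big(d_{BL}(\Law X(\cdot+\tau),\Law X(\cdot))\big)<\varepsilon
\]
are relatively dense. It is \emph{Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution} if $X=X^1+X^0$, where $X^1$ has the preceding property and $d_{BL}(\Law X^0(\cdot),\delta_0)\in\mathcal O(\mu,\nu)$.
\end{definition}

In \cite{LCL} the distance is raised to a power $p$, which makes no difference since $d_{BL}\le2$. We do not require moments. If $X(t)$ has a finite $p$-th moment, so do the two components constructed below.

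Time enters our equations through a function $a:\R\to\A$, where $\A$ is a compact subset of a separable Banach space $V$. Our hypothesis on it is:
\begin{itemize}
\item[$(H_1)$] $a=a^1+a^0$, where $a^1$ is classical Besicovitch almost periodic and $\min\{1,\|a^0\|\}\in\mathcal O(\mu,\nu)$.
\end{itemize}
For a network, $a(t)$ is the vector of weights, inputs and delays. Coefficients that are Bohr almost periodic in $t$, uniformly on compact sets of states, are also covered: take for $\A$ their hull, embedded in $\ell^2$, and $a^0=0$.

Let $w$ be a two-sided $m$-dimensional Brownian motion. The first model is the chain
\begin{equation}\label{chain}
\mathrm dx_i=b_i\big(a(t),x_{i-1}(t),x_i(t),x_{i+1}(t-\eta_i(a(t)))\big)\dd t+\sigma_i(a(t),x_i(t))\cdot\mathrm dw,
\end{equation}
where $1\le i\le n$ and the arguments $x_0,x_{n+1}$ are absent. We assume:
\begin{itemize}
\item[$(N_1)$] $b_i$, $\sigma_i$ and $\eta_i:\A\to[0,\rho]$ are continuous, and $b_i,\sigma_i$ are locally Lipschitz in the state, uniformly on $\A$.
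\item[$(N_2)$] For $i<n$, $b_i$ is strictly increasing in $x_{i+1}$ and $b_{i+1}$ is nondecreasing in $x_i$. If $\eta_i\not\equiv0$, then $b_{i+1}$ does not depend on $x_i$.
\end{itemize}
For $n=1$, condition $(N_2)$ is void and \eqref{chain} is the general scalar It\^o equation. The second model is
\begin{equation}\label{pde}
\mathrm du=\big[u_{xx}+f(a(t),x,u)\big]\dd t+g(a(t),x)\cdot\mathrm dw,\quad u_x(t,0)=u_x(t,1)=0,
\end{equation}
on $0<x<1$, under the assumption:
\begin{itemize}
\item[$(P)$] $f$ and $g$ are continuous on $\A\times[0,1]\times\R$ and $\A\times[0,1]$, and $f$ is locally Lipschitz in $u$, uniformly in the other variables.
\end{itemize}

Both models have the form
\begin{equation}\label{abs}
\mathrm d\,e_j(X(t))=\mathsf b_j(a(t),X_t)\dd t+\mathsf s_j(a(t),X_t)\cdot\mathrm dw,\qquad j=1,2,\dots
\end{equation}
Here $X$ takes values in a separable Banach space $\X$, the $e_j$ are continuous linear functionals, $X_t=X(t+\cdot)|_{[-\rho,0]}$, and $\mathsf b_j,\mathsf s_j$ are continuous on $\A\times C([-\rho,0],\X)$. For \eqref{pde} we take $\X=C[0,1]$ and the Fourier cosine coefficients, which gives the usual mild solutions.

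A \emph{solution} is a continuous adapted process satisfying \eqref{abs} on $\R$ or on $[0,\infty)$, on any filtered probability space for which $w$ is a Brownian motion. In the second case we extend it by $X(t)=X(-\rho)$ for $t<-\rho$.

\begin{definition}
A solution is \emph{bounded in the mean} if
\[
\lim_{R\to\infty}\M\Big(t\mapsto P\Big\{\sup_{t\le s\le t+1}\|X(s)\|>R\Big\}\Big)=0 .
\]
\end{definition}

The first lemma confines the ergodic term to a negligible union of long intervals.

\begin{lemma}\label{good}
Let $g\in\mathcal O(\mu,\nu)$. There is a union of intervals $G\subset\R$, equal to $\R$ if $g=0$, such that $G$ has $o(l)$ boundary points in $[-l,l]$, $\M(1_Gg)=0$, and $1_{\R\setminus G}\in\mathcal O(\mu,\nu)$.
\end{lemma}
\begin{proof}
Fix $s$ and put $l'=l+|s|$. By $(A_2)$, for large $l$,
\[
\int_{[-l,l]}g(t+s)\dd\mu(t)\le C+C\int_{[-l',l']}g\dd\mu,\qquad \nu([-l',l'])\le C\nu([-l,l]).
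\]
Hence $g(\cdot+s)\in\mathcal O(\mu,\nu)$. By Fubini's theorem, $(A_1)$ and dominated convergence, $\int_{-L}^Lg(\cdot+s)\dd s\in\mathcal O(\mu,\nu)$ for every $L$.

Let $N_k$ be the union of the intervals $[j2^k,(j+1)2^k)$ on which the average of $g$ exceeds $1/k$. Then $1_{N_k}\le k2^{-k}\int_{-2^k}^{2^k}g(\cdot+s)\dd s$, so $1_{N_k}\in\mathcal O(\mu,\nu)$. Choose increasing $T_k\in2^k\mathbb N$ such that
\[
\mu\big((N_1\cup\dots\cup N_k)\cap[-l,l]\big)\le\nu([-l,l])/k\qquad(l\ge T_k).
\]
Obtain $G$ from $\R$ by removing, for each $k$, the part of $N_k$ in the zone $[-T_{k+1},-T_k)\cup[T_k,T_{k+1})$. The last inequality gives $1_{\R\setminus G}\in\mathcal O(\mu,\nu)$. In the $k$-th zone, $G$ consists of intervals of length $2^k\le T_k$ on which $g$ has average at most $1/k$. This gives the other two assertions.
\end{proof}

We shall quote two results.

\begin{lemma}[{\cite[Lemma 2.1]{DGT}}]\label{ito}
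On one probability space, let $w_k$ be a Brownian motion and $g_k$ a predictable process for a filtration depending on $k$, and let $(w,g)$ be another such pair. If $w_k\to w$ in $C[s,t]$ and $g_k\to g$ in $L^2(s,t)$, both in probability, then $\int_s^\cdot g_k\cdot\mathrm dw_k\to\int_s^\cdot g\cdot\mathrm dw$ in $L^2(s,t)$ in probability.
\end{lemma}

\begin{lemma}[\cite{An}]\label{zero}
Let $v$ solve $v_t=v_{xx}+c(t,x)v$ on $(t_0,\infty)\times[0,1]$ with Neumann conditions, where $c$ is locally bounded and $v(t,\cdot)\not\equiv0$ for all $t$. Then the number of zeros of $v(t,\cdot)$ in $[0,1]$ is finite and nonincreasing, and it drops across each time at which $v(t,\cdot)$ has a multiple zero.
\end{lemma}

\section{A criterion for Besicovitch pseudo almost periodicity}

Assume $(H_1)$, and choose trigonometric polynomials $P_j$ with $\|a^1-P_j\|_{B^1}\to0$. Let $\Lambda$ be the countable set of their frequencies, let $\iota(t)=(e^{\ii\lambda t})_{\lambda\in\Lambda}$, and let $H$ be the closure of $\iota(\R)$. This is a compact metrizable abelian group, which we write additively. For each neighbourhood $U$ of $0$ in $H$, the set $\iota^{-1}(U)$ is relatively dense.

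We have $P_j=F_j\circ\iota$ with $F_j\in C(H,V)$. By Weyl's equidistribution theorem, $\|F_i-F_j\|_{L^1(H)}=\|P_i-P_j\|_{B^1}$, so $F_j$ converges in $L^1(H,V)$ to a Borel function $F$. For $h\in H$ define the paths $A(h)=F(h+\iota(\cdot))$ and $A_j(h)=F_j(h+\iota(\cdot))$. On measurable $V$-valued paths and on $\C=C(\R,\X)$ we use the complete separable metrics
\begin{align*}
d(a,a')&=\int_\R e^{-|s|}\min\{1,\|a(s)-a'(s)\|\}\dd s,\\
D(x,y)&=\sum_{j\ge1}2^{-j}\min\Big\{1,\sup_{|s|\le j}\|x(s)-y(s)\|\Big\}.
\end{align*}
The shift is $S_\tau x=x(\tau+\cdot)$, except that $S_\tau w=w(\tau+\cdot)-w(\tau)$ for the noise. It acts on measures by push-forward.

For a solution $X$, let $L(t)$ be the law of $S_tX$ on $\C$. We call $X$ \emph{tight in the mean} if the measures $\frac1{2l}\int_{-l}^lL(t)\dd t$, $l\ge1$, form a tight family.

We also consider \eqref{abs} with $a$ replaced by a random $\A$-valued path that is known at all times. The structural hypothesis is as follows.
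\begin{itemize}
\item[$(H_2)$] There is a bounded continuous $\psi:\X\to\R$ with this property. If $X,Y$ are solutions on $\R$ with the same filtration, noise and coefficient path, then almost surely either $X(t)=Y(t)$ for all large $t$, or $\psi(X(t))\ne\psi(Y(t))$ for all large $t$.
\end{itemize}

\begin{theorem}\label{crit}
Assume $(H_1)$ and $(H_2)$, and let $X$ be a solution of \eqref{abs} that is tight in the mean. Let $G$ be the set of Lemma \ref{good} for $g=\min\{1,\|a^0\|\}$. Then
\begin{equation}\label{key}
\M\big(1_G(\cdot)\,d_{BL}(L(\cdot+\tau),L(\cdot))\big)\longrightarrow0\qquad\text{as }\iota(\tau)\to0\text{ in }H.
\end{equation}
In particular, $X$ is Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution, with $X^1=1_GX$.
\end{theorem}

Thus the almost periods are determined by the frequencies of $a^1$, and they serve for the law of the whole path. The proof needs four lemmas.

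\begin{lemma}\label{limit}
Let $X_k,Y_k$ solve \eqref{abs} on $[-T_k,\infty)$, $T_k\to\infty$, with a common filtration, noise $w_k$ and coefficient path $a_k$. Let $h_k\in H$ and $\zeta_k$, the latter with values in a Polish space, be random elements known at all times. Suppose that $(h_k,\zeta_k,w_k,X_k,Y_k)$ converges in law to $(h,\zeta,w,X,Y)$, that $h$ is Haar distributed, and that
\begin{equation}\label{approx}
\lim_{j\to\infty}\limsup_{k\to\infty}E\,d(a_k,A_j(h_k))=0 .
\end{equation}
Then $X,Y$ solve \eqref{abs} on $\R$ with noise $w$ and coefficient path $A(h)$, for a filtration in which $h$ and $\zeta$ are known at all times.
\end{lemma}
\begin{proof}
Each $A_j$ is continuous, and $E\,d(A_j(h),A(h))\le2\|F_j-F\|_{L^1}\to0$. By \eqref{approx} and \cite[Theorem 3.2]{Bi}, $a_k$ converges in law to $A(h)$ jointly with the other variables. In particular $A(h)$ is $\A$-valued almost everywhere.

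Fix $t$. For large $k$, the increments of $w_k$ after $t$ are independent of $h_k$, $\zeta_k$, the earlier increments, and the paths of $X_k,Y_k$ up to $t$. Independence passes to limits in law. So $w$ is a Brownian motion for the filtration generated by the corresponding limit variables.

By Skorokhod's representation we may assume almost sure convergence. The integrands in \eqref{abs} then converge in measure and boundedly on compact time intervals, almost surely. Lemma \ref{ito} and continuity of the paths allow us to pass to the limit in \eqref{abs}.
\end{proof}

Call $(h,w,X)$ a \emph{stationary solution} if $h$ is Haar distributed and known at all times, $X$ solves \eqref{abs} on $\R$ with noise $w$ and coefficient path $A(h)$, and $(h+\iota(\tau),S_\tau w,S_\tau X)$ has the law of $(h,w,X)$ for every $\tau$. A \emph{stationary pair} $(h,w,X,Y)$ is defined in the same way, with a common filtration and an invariant joint law. Define the \emph{label} of $x\in\C$ by
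\[
\xi(x)=\limsup_{T\to\infty}\frac1T\int_{-T}^0\psi(x(t))\dd t .
\]
It is shift invariant, and for every $t$ it depends only on $x|_{(-\infty,t]}$.

\begin{lemma}\label{label}
Let $(h_k,w_k,X_k,Y_k)$ be stationary pairs with tight laws. If $E|\xi(X_k)-\xi(Y_k)|\to0$, then $E\,D(X_k,Y_k)\to0$.
\end{lemma}
\begin{proof}
Consider one stationary pair. Let $E_T$ be the event that either $X=Y$ on $[T,\infty)$ or $\psi(X)-\psi(Y)$ has no zero on $[T,\infty)$. By $(H_2)$, these events increase to an event of probability one. By stationarity they all have the same probability. Hence, almost surely,
\begin{equation}\label{order}
X\equiv Y\quad\text{or}\quad\psi(X)-\psi(Y)\text{ has a constant strict sign on }\R .
\end{equation}
It follows that
\[
E\Big|\frac1T\int_{-T}^0\big(\psi(X(t))-\psi(Y(t))\big)\dd t\Big|=E|\psi(X(0))-\psi(Y(0))| .
\]
By Birkhoff's theorem, the left side tends to $E|\xi(X)-\xi(Y)|$.

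For the given sequence we therefore have $E|\psi(X_k(0))-\psi(Y_k(0))|\to0$. By Lemma \ref{limit} with $a_k=A(h_k)$, every subsequential limit in law is a stationary pair. It satisfies $\psi(X(0))=\psi(Y(0))$ almost surely, so $X\equiv Y$ by \eqref{order}. Since $D$ is bounded and continuous, the lemma follows.
\end{proof}

\begin{lemma}\label{graph}
Let $(h,w,X)$ be a stationary solution and $\xi=\xi(X)$. Then $\xi,h,w$ are independent, and $X=\Phi(\xi,h,w)$ almost surely for a Borel map $\Phi$. The path up to time $t$ is almost surely a function of $\xi$, $h$ and the increments of $w$ before $t$. For each $\tau$, almost surely,
\begin{equation}\label{equi}
S_\tau X=\Phi(\xi,h+\iota(\tau),S_\tau w).
\end{equation}
\end{lemma}
\begin{proof}
The pair $(\xi,h)$ is known at all times, so it is independent of $w$. Its law is invariant under translation of $h$ by $\iota(\R)$, hence by all of $H$. So $\xi$ and $h$ are independent.

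Let $X'$ be a conditionally independent copy of $X$ given $Z=(\xi,h,w)$. By stationarity and uniqueness of conditional laws, the conditional law of $X$ given $Z$ commutes with each shift. Hence the law of $(h,w,X,X')$ is shift invariant.

Fix $t$, and let $w^-$ and $w^+$ be the increments of $w$ before and after $t$. Since $w^+$ is independent of $(\xi,h,w^-,X|_{(-\infty,t]})$, the conditional law of $X|_{(-\infty,t]}$ given $Z$ depends only on $(\xi,h,w^-)$. The same then holds for $(X,X')|_{(-\infty,t]}$. Therefore $w^+$ is independent of $\big(h,w^-,(X,X')|_{(-\infty,t]}\big)$, and $(h,w,X,X')$ is a stationary pair.

As $\xi(X')=\xi(X)$, Lemma \ref{label}, applied to a constant sequence, gives $X=X'$. So the conditional law of $X$ given $Z$ is a Dirac mass. This yields $\Phi$ and the assertion about the past. Formula \eqref{equi} follows from stationarity.
\end{proof}

\begin{lemma}\label{compact}
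Let $(h_k,w_k,X_k)$ be stationary solutions with tight laws, and write $X_k=\Phi_k(\xi_k,h_k,w_k)$. If $\gamma_k\to0$ in $H$, then
\[
E\,D\big(\Phi_k(\xi_k,h_k+\gamma_k,w_k),X_k\big)\to0 .
\]
\end{lemma}
\begin{proof}
It suffices to prove this along a subsequence of any given subsequence. Let $q_k$ be the quantile function of $\xi_k$. The $q_k$ are monotone and uniformly bounded, so by Helly's theorem we may assume that they converge in $L^1(0,1)$.

Let $(u,h,w)$ be distributed according to the product of Lebesgue measure on $(0,1)$, Haar measure and Wiener measure. Put $\Psi_k(u,h,w)=\Phi_k(q_k(u),h,w)$. By Lemma \ref{graph}, $(q_k(u),h,w,\Psi_k)$ has the law of $(\xi_k,h_k,w_k,X_k)$. Moreover, all the $\Psi_k$ are adapted to the filtration generated by $u$, $h$ and the past increments of $w$, and
\[
S_\tau\Psi_k(u,h,w)=\Psi_k(u,h+\iota(\tau),S_\tau w)\quad\text{almost surely}.
\]
Hence each $(h,w,\Psi_j,\Psi_k)$ is a stationary pair, with labels $q_j(u)$ and $q_k(u)$. By Lemma \ref{label}, $E\,D(\Psi_j,\Psi_k)\to0$ as $j,k\to\infty$. So $\Psi_k$ converges in probability to some $\Psi$.

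By invariance of Haar measure, the quantity in the lemma is at most
\[
2E\,D(\Psi_k,\Psi)+E\,D\big(\Psi(u,h+\gamma_k,w),\Psi(u,h,w)\big).
\]
The first term tends to $0$. So does the second, by approximating $\Psi$ with finitely valued maps and using continuity of translations in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
Suppose that \eqref{key} fails. Then there are $\varepsilon>0$ and $\tau_k$ with $\iota(\tau_k)\to0$ for which the upper mean in \eqref{key} is at least $\varepsilon$.

\emph{Step 1: a stationary solution for each $k$.} Fix $k$, and let $l\to\infty$ along a sequence that realizes this upper mean. Put $G_l=G\cap[-l,l]$ if $X$ is a solution on $\R$. If $X$ is a solution on $[0,\infty)$, put $G_l=G\cap[\sqrt l,l]$; this does not change the limit, because the integrand in \eqref{key} tends to $0$ at $-\infty$. Since $D\le1$, the integrand is at most $1$, so $|G_l|\ge\varepsilon l$ for large $l$. By Lemma \ref{good},
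\begin{equation}\label{folner}
|G_l\,\triangle\,(G_l+s)|=o(|G_l|)\qquad(s\in\R).
\end{equation}
Let $\mathsf t$ be uniformly distributed on $G_l$ and independent of everything else. Consider
\[
\big(\iota(\mathsf t),\,L(\mathsf t),\,S_{\mathsf t}w,\,S_{\mathsf t}X\big).
\]
The law of $S_{\mathsf t}X$ is at most $\frac2\varepsilon\cdot\frac1{2l}\int_{-l}^lL(t)\dd t$, so these laws are tight, uniformly in $k$. They are the means of the random measures $L(\mathsf t)$, whose laws are therefore tight too. Let $(h_k,\Pi_k,w_k,X_k)$ be a subsequential limit in law. The laws of the $X_k$ form a tight family.

By \eqref{folner} the limit law is shift invariant, and so $h_k$ is Haar distributed. By \eqref{folner} and $\M(1_Gg)=0$,
\[
\limsup_l E\,d\big(S_{\mathsf t}a,A_j(\iota(\mathsf t))\big)\le\frac4\varepsilon\|a^1-P_j\|_{B^1}.
\]
Thus Lemma \ref{limit} applies with $\zeta=\Pi_k$. It shows that $(h_k,w_k,X_k)$ is a stationary solution and that $\Pi_k$ is known at all times. With $\xi_k=\xi(X_k)$, the triple $(\xi_k,h_k,\Pi_k)$ is therefore independent of $w_k$.

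For bounded continuous $\phi$ and $\chi$ we have
\[
E\Big[\chi(L(\mathsf t))\Big(\phi(S_{\mathsf t}X)-\int\phi\dd L(\mathsf t)\Big)\Big]=0 .
\]
Passing to the limit, we see that $\Pi_k$ is the conditional law of $X_k$ given $\Pi_k$. Finally, $L(t+\tau_k)=S_{\tau_k}L(t)$ and $|G_l|\le2l$, so
\begin{equation}\label{lower}
E\,d_{BL}(S_{\tau_k}\Pi_k,\Pi_k)\ge\varepsilon .
\end{equation}

\emph{Step 2: the contradiction.} Write $X_k=\Phi_k(\xi_k,h_k,w_k)$ and put $\widehat X_k=\Phi_k(\xi_k,h_k+\iota(\tau_k),w_k)$. Both $w_k$ and $S_{\tau_k}w_k$ are Brownian motions independent of $(\xi_k,h_k,\Pi_k)$. By \eqref{equi}, $(\Pi_k,\widehat X_k)$ has the law of $(\Pi_k,S_{\tau_k}X_k)$. Conditionally on $\Pi_k$, the pair $(\widehat X_k,X_k)$ is thus a coupling of $S_{\tau_k}\Pi_k$ and $\Pi_k$. By Lemma \ref{compact},
\[
E\,d_{BL}(S_{\tau_k}\Pi_k,\Pi_k)\le E\,D(\widehat X_k,X_k)\to0 .
\]
This contradicts \eqref{lower} and proves \eqref{key}.

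\emph{Step 3: the decomposition.} Put $X^1=1_GX$ and $X^0=X-X^1$. Then $d_{BL}(\Law X^0(t),\delta_0)\le2\cdot1_{\R\setminus G}(t)$, which lies in $\mathcal O(\mu,\nu)$. Since $D(x,y)\ge\min\{1,\|x(0)-y(0)\|\}$,
\[
d_{BL}(\Law X^1(t+\tau),\Law X^1(t))\le2|1_G(t+\tau)-1_G(t)|+2\cdot1_G(t)\,d_{BL}(L(t+\tau),L(t)).
\]
The first term on the right has upper mean $0$ by Lemma \ref{good}. By \eqref{key}, $X^1$ is Besicovitch almost periodic in distribution.
\end{proof}

\section{Besicovitch pseudo almost periodic solutions in distribution}

We first prove a version of the Schwarz--Smillie lemma that allows measurable coefficients and one-way links.

\begin{lemma}\label{sign}
Let $z\not\equiv0$ solve $z'=Q(t)z$ on $[t_0,\infty)$. Here $Q$ is a locally bounded measurable tridiagonal $n\times n$ matrix with $Q_{i,i+1}>0$ and $Q_{i+1,i}\ge0$. Then $z_1$ has at most $n-1$ zeros in $(t_0,\infty)$.
\end{lemma}
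\begin{proof}
For $v\ne0$, let $N(v)\in\{1,\dots,n\}$ be the greatest length of a subsequence of nonzero entries of $v$ with alternating signs. The function $N$ is lower semicontinuous, and positive diagonal matrices preserve it.

Replacing $v_i$ by $v_i+cv_j$, with $c\ge0$ and $|i-j|=1$, does not increase $N$. Indeed, suppose that an alternating subsequence uses the new entry and that this entry does not have the sign of $v_i$. Then it has the sign of $v_j$, so the index $j$ is not in the subsequence and can be used in place of $i$. By approximating $Q$ in $L^1$ with step functions and using the Lie product formula, each transition matrix is a limit of products of these two kinds of operations. Hence $N(z(t))$ is nonincreasing.

Let $z_1(t_1)=0$, and let $j$ be the first index with $z_j(t_1)\ne0$, say $z_j(t_1)>0$. Put $y_i(s)=(-1)^{j-i}z_i(t_1-s)$. For $i<j$ we have $y_i(0)=0$ and
\[
y_i'=Q_{i,i-1}y_{i-1}-Q_{ii}y_i+Q_{i,i+1}y_{i+1}.
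\]
For small $s$ this is a cooperative system whose last equation has the positive forcing $Q_{j-1,j}y_j$. So $y_{j-1}(s)>0$, that is, $z_{j-1}(t_1-s)<0$, for small $s>0$. A longest alternating subsequence of $z(t_1)$ can be chosen to start at $j$, and its entries keep their signs near $t_1$. Hence $N(z(t_1-s))\ge N(z(t_1))+1$. Thus $N$ drops at every zero of $z_1$.
\end{proof}

\begin{theorem}\label{main}
Assume $(H_1)$. Consider \eqref{chain} under $(N_1)$ and $(N_2)$, or \eqref{pde} under $(P)$. Then every solution that is bounded in the mean satisfies \eqref{key} and is Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution. If $a^0=0$, it is Besicovitch almost periodic in distribution.
\end{theorem}
\begin{proof}
We verify the hypotheses of Theorem \ref{crit}.

\emph{Step 1: $(H_2)$ for \eqref{chain}, with $\psi(x)=\arctan x_1$.} Let $z$ be the difference of two solutions. Changing the arguments of $b_i$ one at a time gives
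\[
\mathrm dz_i=\big[p_iz_{i-1}+q_iz_i+r_iz_{i+1}(t-\eta_i)\big]\dd t+z_i\,\beta_i\cdot\mathrm dw .
\]
The coefficients are adapted, locally bounded difference quotients. Where a denominator vanishes, we set the quotient equal to $1$ for $r_i$ and to $0$ for the others. Then $r_i>0$ and $p_i\ge0$, and $p_{i+1}=0$ if $\eta_i\not\equiv0$. Let $\mathcal E_i>0$ be the stochastic exponential of $\int_0^t\beta_i\cdot\mathrm dw$. By It\^o's formula, $y_i=z_i/\mathcal E_i$ is absolutely continuous on $[0,\infty)$, and
\begin{equation}\label{lin}
y_i'=\mathcal E_i^{-1}\big[p_iz_{i-1}+q_iz_i+r_iz_{i+1}(t-\eta_i)\big].
\end{equation}

Fix a sample point. Cut $\{1,\dots,n\}$ into blocks, between $i$ and $i+1$ whenever $\eta_i\not\equiv0$. We claim that for each block $\{j,\dots,k\}$, either $z_j,\dots,z_n$ all vanish for large $t$, or $z_j(t)\ne0$ for all large $t$. We argue by induction, starting from the last block.

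If $k=n$, or if $z_{k+1},\dots,z_n$ vanish for large $t$, then by \eqref{lin} the vector $(y_j,\dots,y_k)$ eventually solves a system as in Lemma \ref{sign}, and the claim follows. Otherwise $z_{k+1}(t-\eta_k)$ eventually has a fixed strict sign $\varsigma$. Append to $(y_j,\dots,y_k)$ the constant coordinate $\varsigma$, with $Q_{k,k+1}=r_k|z_{k+1}(t-\eta_k)|/\mathcal E_k>0$ and a zero last row. Lemma \ref{sign} shows that $z_j(t)\ne0$ for large $t$. The claim for the first block is $(H_2)$.

\emph{Step 2: $(H_2)$ for \eqref{pde}, with $\psi(u)=\arctan u(0)$.} The noise cancels in the difference $v$ of two solutions, so $v_t=v_{xx}+cv$ with $c$ locally bounded. If $v(t,\cdot)\equiv0$ at some time, this persists. Otherwise Lemma \ref{zero} applies. A zero at $x=0$ is multiple by the boundary condition, so $v(t,0)\ne0$ for large $t$.

\emph{Step 3: tightness in the mean.} Fix $T,\varepsilon>0$. Let $B_t$ be the event that $\|X\|\le R$ on $[t-T-1-\rho,t+T]$. By boundedness in the mean and continuity of the paths, we can choose $R$ such that $\frac1{2l}\int_{-l}^lP(B_t^c)\dd t<\varepsilon$ for all $l\ge1$. It suffices to show that the laws of $S_tX|_{[-T,T]}$ restricted to $B_t$ are tight, uniformly in $t$. For a solution on $[0,\infty)$, the windows with $t<T+1$ are pieces of one continuous random path that is constant near $-\infty$, and they form a tight family. So we may assume that the equation holds from $t_*=t-T-1$ on.

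For \eqref{chain}, stop the process at the first time $s\ge t_*$ at which $\|X_s\|>R$. The stopped process has drift and diffusion bounded in terms of $R$, and it agrees with $X$ on $B_t$. The Burkholder--Davis--Gundy inequality and Kolmogorov's criterion give tightness.

For \eqref{pde}, use variation of constants from $t_*$. On $B_t$, the contributions of $u(t_*)$ and of $f$ are bounded in a H\"older norm on $[t-T,t+T]\times[0,1]$, uniformly in $t$. The stochastic convolution $Z$ is a centred Gaussian field that vanishes at $t_*$. Since $g$ is bounded, the standard heat kernel estimates give
\[
E|Z(s,x)-Z(s',x')|^2\le C_T\big(|s-s'|^{1/2}+|x-x'|\big).
\]
Kolmogorov's criterion applies again.
\end{proof}

Since $d_{BL}(\delta_x,\delta_y)=\min\{2,\|x-y\|\}$, the simplest case of \eqref{key} gives the following.

\begin{corollary}\label{ode}
Let $b(t,x)$ be Bohr almost periodic in $t$, uniformly on compact sets of $x\in\R$, and locally Lipschitz in $x$, uniformly in $t$. Then every bounded solution of $x'=b(t,x)$ is Besicovitch almost periodic.
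\end{corollary}

Next consider the network of \cite{LCL} with local noise:
\begin{align}\label{nn}
\mathrm dx_i={}&\Big[-k_i(t)x_i+\sum_jc_{ij}(t)f_j(x_j(t))+\sum_jd_{ij}(t)g_j(x_j(t-\eta_{ij}(t)))+I_i(t)\Big]\dd t\nonumber\\
&+U_i(t)\delta_i(x_i(t))\dd w_i .
\end{align}
We say that it is a \emph{chain} if $c_{ij}=0$ for $|i-j|>1$, $d_{ij}=0$ for $j\ne i+1$, and for each $i<n$ one of the following holds:
\[
\inf c_{i,i+1}>0,\ \ c_{i+1,i}\ge0,\ \ d_{i,i+1}=0;\qquad\text{or}\qquad\inf d_{i,i+1}>0,\ \ c_{i,i+1}=c_{i+1,i}=0 .
\]

\begin{corollary}\label{net}
Let \eqref{nn} be a chain whose coefficients and delays are bounded and satisfy $(H_1)$, with $k^-:=\min_i\inf k_i>0$. Let $f_j,g_j,\delta_j$ be bounded and Lipschitz, with $f_j,g_j$ strictly increasing. Then every solution with bounded initial data is Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution. There is also such a solution on $\R$ that is adapted to the Brownian filtration and bounded in every $L^p(\Omega)$, $p<\infty$.
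\end{corollary}
\begin{proof}
Let $\A$ be the closure of the range of the vector of coefficients and delays. Then $(N_1)$ and $(N_2)$ hold. Variation of constants and the Burkholder--Davis--Gundy inequality bound $E\sup_{[t,t+1]}|x|^p$ uniformly in $t$, so Theorem \ref{main} applies.

For existence on $\R$ we use the monotone pullback argument; cf.\ \cite{Cu}. Let $K$ bound the part of the drift other than $-k_ix_i$, and consider
\[
\mathrm dy=(-k_iy\pm K)\dd t+U_i\delta_i(y)\dd w_i .
\]
The solutions started from $0$ at time $s$ have moments bounded uniformly in $s$ and $t$. By \eqref{lin}, the $L^1(\Omega)$-distance of two solutions decays at rate at least $k^-$. So as $s\to-\infty$ they converge to solutions $y_i^-\le y_i^+$ on $\R$ with bounded moments.

Let $x^s$ equal $y^+$ up to time $s$ and solve \eqref{nn} afterwards. The linearization \eqref{lin} has nonnegative couplings, so it preserves nonnegativity, also with a nonnegative forcing. This gives first $y^-\le x^s\le y^+$ and then $x^{s'}\le x^s$ for $s'<s$. By dominated convergence, the limit as $s\to-\infty$ has a continuous version that solves \eqref{nn} on $\R$. It has bounded moments, and Theorem \ref{main} applies to it.
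\end{proof}

We now show that the chain structure is necessary. An \emph{architecture} on $n$ neurons is a finite set of links $e:j\to i$, each with a sign $s_e=\pm1$ and a constant delay $\eta_e\ge0$. Undelayed links join distinct neurons, with at most one for each ordered pair. A \emph{realization} is a network
\begin{align}\label{real}
\mathrm dx_i={}&\Big[-k_i(t)x_i+c_i(t)f_i(x_i(t))+\sum_{e:j\to i}s_ec_e(t)f_j(x_j(t-\eta_e))+I_i(t)\Big]\dd t\nonumber\\
&+U_i(t)\delta_i(x_i(t))\dd w_i
\end{align}
in which the coefficients are bounded and satisfy $(H_1)$, $\inf c_e>0$, the $f_j,\delta_j$ are locally Lipschitz, and the $f_j$ are strictly increasing. An \emph{undelayed sign-symmetric path} is an architecture whose links, after renumbering, are exactly $i\to i+1$ and $i+1\to i$ for $i<n$, all undelayed, with equal signs on opposite links.

\begin{theorem}\label{arch}
For a strongly connected architecture, the following are equivalent.
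\begin{itemize}
\item[(i)] It is an undelayed sign-symmetric path.
\item[(ii)] For all $\mu,\nu$ satisfying $(A_1)$, $(A_2)$ and every realization, every solution that is bounded in the mean is Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution.
\item[(iii)] For every realization with Bohr almost periodic coefficients and no noise, every bounded solution on $\R$ is Besicovitch almost periodic.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Replace suitable $x_i$ by $-x_i$, and the corresponding $f_i$ by $-f_i(-\,\cdot)$, so that all links become positive. Then apply Theorem \ref{main}.

(ii)$\Rightarrow$(iii). Take Lebesgue measure for $\mu$ and $\nu$. If $x=X^1+X^0$ as in Definition \ref{dproc}, then $d_{BL}(\delta_{x(t)},\Law X^1(t))\le2d_{BL}(\Law X^0(t),\delta_0)$, which has mean zero. So $x$ is Besicovitch almost periodic in distribution. Being bounded and Lipschitz, it is Besicovitch almost periodic.

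(iii)$\Rightarrow$(i). We assume that (i) fails and construct a counterexample.

\emph{Step 1: a phase without almost periods.} Let $\lambda_k>0$ be rationally independent, with $\lambda=\sum_k\lambda_k$ as small as required below. Put $\varphi(t)=\sum_k\sin\lambda_kt$. The functions $\varphi'$ and $\varphi(\cdot+\tau)-\varphi$ are Bohr almost periodic and bounded by $\lambda$ and $\lambda|\tau|$. By Weyl's equidistribution theorem,
\[
\|e^{\ii\varphi(\cdot+\tau)}-e^{\ii\varphi}\|_{B^2}^2=2-2\prod_kJ_0\big(2\sin(\lambda_k\tau/2)\big),
\]
where $J_0$ is the Bessel function. This is at least $2-2J_0(\sqrt2)>0$ on each interval $[\pi/(2\lambda_k),3\pi/(2\lambda_k)]$. These intervals have unbounded lengths, so $e^{\ii\varphi}$ is not Besicovitch almost periodic.

\emph{Step 2: reduction to a phase equation.} It suffices to find Bohr almost periodic $c_e$ with $\inf c_e>0$, and a solution $\theta:\R\to(\R/2\pi\mathbb Z)^n$ of
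\begin{equation}\label{kur}
\theta_i'(t)=\sum_{e:j\to i}s_ec_e(t)\sin\big(\theta_j(t-\eta_e)-\theta_i(t)\big),
\end{equation}
such that every $e^{\ii(\theta_i-\varphi)}$ is Bohr almost periodic. Indeed, take $k_i=1$, $I_i=U_i=0$, and bounded smooth strictly increasing $f_j$ with $f_j(x)=x$ on $[-1,1]$. Put
\[
c_i(t)=1-\sum_{e:j\to i}s_ec_e(t)\cos\big(\theta_j(t-\eta_e)-\theta_i(t)\big),
\]
which is Bohr almost periodic. Then $(e^{\ii\theta_i})_i$ solves the linear system obtained from \eqref{real} by putting $f_j(x)=x$. Hence $(\cos\theta_i)_i$ and $(\sin\theta_i)_i$ are bounded solutions of \eqref{real}.

By Bochner's criterion, a bounded uniformly continuous function is Besicovitch almost periodic exactly when its translates are totally bounded for $\|\cdot\|_{B^2}$. Such functions therefore form an algebra. If both solutions were Besicovitch almost periodic, so would be $e^{\ii\varphi}=e^{\ii\theta_1}e^{-\ii(\theta_1-\varphi)}$, contrary to Step 1.

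\emph{Step 3: cycles.} Suppose that there is a simple directed cycle, of length $r\ge1$, which contains a delayed link, or has $r\ge3$, or has $r=2$ and links of opposite signs. Let $\pi_e=0$ if $s_e=1$, and $\pi_e=\pi$ otherwise. For constants $\vartheta_i$ and $\omega>0$ put
\[
\alpha_e=\vartheta_j-\vartheta_i-\omega\eta_e+\pi_e\qquad(e:j\to i).
\]
By choosing the $\vartheta_i$, we can prescribe the $\alpha_e$ along the cycle subject only to
\[
\sum\alpha_e\equiv\sum\pi_e-\omega\sum\eta_e\pmod{2\pi}.
\]
This can be done with all $\alpha_e\in(0,\pi)$. If $\sum\eta_e>0$, take $\alpha_e=\pi/2$ and solve for $\omega>0$. Otherwise take $\omega=1$, and take $\alpha_e=\pi/r$ or $2\pi/r$ according as the number of negative links is odd or even.

Select the links of the cycle. For each neuron off the cycle, select the last link of a shortest path to it from the cycle, and choose its constant $\vartheta_i$ so that $\alpha_e=\pi/2$ on this link. Every neuron now has exactly one selected incoming link. For $\theta_i=\vartheta_i+\omega t+\varphi(t)$, equation \eqref{kur} reads
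\[
\omega+\varphi'(t)=\sum_{e:j\to i}c_e(t)\sin\big(\alpha_e+\varphi(t-\eta_e)-\varphi(t)\big).
\]
Give the unselected links a constant weight $\epsilon>0$ and solve for the selected weights. For small $\epsilon$ and $\lambda$, they are Bohr almost periodic and bounded below by a positive constant.

\emph{Step 4: trees.} Suppose that there is no cycle as in Step 3. By strong connectivity, every link then lies on an undelayed cycle of length two with equal signs, and the underlying undirected graph is a tree. Adding $\pi$ to suitable phases, we may assume that all $s_e=1$ in \eqref{kur}. Since (i) fails, some neuron $o$ has three neighbours, say $1,2,3$.

A \emph{move} consists in running \eqref{kur} for a positive duration with weight $1$ on one link $j\to i$ and weight $0$ on all others. It changes only $\theta_i$. If $\theta_j$ is ahead of $\theta_i$ by an angle in $(0,\pi)$, a move can advance $\theta_i$ by any smaller positive angle, with nonzero final velocity.

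Let $\vartheta_o=0$ and $\vartheta_j=2\pi j/3$ for $j=1,2,3$. Place each remaining neuron $\pi/2$ behind its neighbour closer to $o$. Put $\beta_*=\pi/12$. As long as each of $\theta_1,\theta_2,\theta_3$ has advanced from $\vartheta$ by at most $\beta_*$, the gaps between them are at most $3\pi/4$. One of them is then ahead of $\theta_o$ by an angle in $[\pi/8,7\pi/8]$, wherever $\theta_o$ is. So finitely many moves bring $\theta_o$ to any position.

For $j=1,2,3$ in turn, bring $\theta_o$ to $\theta_j+\pi/2$ and advance $\theta_j$ by $\beta_*$. Then bring $\theta_o$ to $\beta_*$. Finally advance the remaining neurons by $\beta_*$, in order of increasing distance from $o$. This list of moves, with links $e_1,\dots,e_N$ and durations $u_1,\dots,u_N$, takes $\vartheta$ to $\vartheta+\beta_*\mathbf1$, where $\mathbf1=(1,\dots,1)$. Order the neurons by the times of their last moves. The derivative of the final phases with respect to the durations of these $n$ last moves is then triangular, with the nonzero final velocities on its diagonal.

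Take smooth $\chi_1,\dots,\chi_N\ge0$ of integral one, supported in successive disjoint subintervals of $(0,1)$, and consider the weights
\[
c_e(s)=\epsilon+\sum_{r:\,e_r=e}u_r\chi_r(s),\qquad0\le s\le1 .
\]
For $\epsilon=0$ they perform the listed moves. Fix a small $\epsilon>0$. By the implicit function theorem there are positive durations $u_r(\beta)$, continuous for $\beta$ near $\beta_*$, such that the resulting weights $c_e^\beta$ give a solution $\Theta^\beta$ with $\Theta^\beta(0)=\vartheta$ and $\Theta^\beta(1)=\vartheta+\beta\mathbf1$.

For $k\in\mathbb Z$ put $\beta_k=\beta_*+\varphi(k+1)-\varphi(k)$. This is an almost periodic sequence, and it stays near $\beta_*$ if $\lambda$ is small. For $0\le s\le1$ define
\[
c_e(k+s)=c_e^{\beta_k}(s),\qquad\theta(k+s)=\Theta^{\beta_k}(s)+(k\beta_*+\varphi(k))\mathbf1 .
\]
The pieces match at the integers, and $\theta$ solves \eqref{kur}. The functions $c_e$ and $e^{\ii(\theta_i-\varphi)}$ are continuous, and their restrictions to the intervals $[k,k+1]$ form almost periodic sequences in $C[0,1]$. Hence they are Bohr almost periodic, as required in Step 2.
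\end{proof}

\section{Examples}

\begin{example}[Large weights and a discontinuous delay]
Let $\mu=\nu$ be Lebesgue measure, let $E\subset\R$ be a Borel set of density zero, and put $\eta(t)=2+\operatorname{sign}(\sin t+\sin\sqrt2t)+1_E(t)$. Consider
\begin{align*}
\mathrm dx_1&=[-x_1+9\cos t\,\tanh x_1+7\tanh x_2(t-\eta(t))]\dd t+4\sin x_1\dd w_1,\\
\mathrm dx_2&=[-x_2+8\tanh x_2+(6+\sin\sqrt3t)\tanh x_3+1_E(t)]\dd t,\\
\mathrm dx_3&=[-x_3+5\tanh x_2+\cos\sqrt5t]\dd t+3\sin x_3\dd w_3 .
\end{align*}
The noise is degenerate, and the smallness conditions of \cite{LCL} fail. By Corollary \ref{net}, every solution with bounded initial data is Besicovitch pseudo almost periodic in distribution.
\end{example}

\begin{example}[The solution need not be classical]
Put
\[
W(t)=\sum_{k\ge1}(-1)^kk!\,\big(1-\cos(t/k!^2)\big).
\]
Then $W'$ is Bohr almost periodic, and $x=1/(1+e^{-W})$ is a bounded solution of $x'=W'(t)x(1-x)$. For $|t|\le\pi k!^2$, the terms other than the $k$-th add up to $o(k!)$. So the average of $x$ over this interval tends to $1$ along even $k$ and to $0$ along odd $k$. Thus $x$ has no mean value and is not classical Besicovitch almost periodic, even after a perturbation of seminorm zero. It is Besicovitch almost periodic by Corollary \ref{ode}.
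\end{example}

\begin{example}[Hypothesis $(H_1)$ cannot be relaxed to the weaker class]
Let $T_j=2\pi j!$, and let the integers $1\le k_j\le j$ take each positive value infinitely often. Put $x(t)=\sin(t/k_j)$ for $T_j\le|t|<T_{j+1}$ and $x(t)=0$ for $|t|<T_1$. Then $x$ is a bounded Lipschitz solution of $x'=I(t)$, where $I(t)=k_j^{-1}\cos(t/k_j)$ for $T_j\le|t|<T_{j+1}$.

For fixed $\tau$ and for $t$ outside a set of density zero, $|I(t+\tau)-I(t)|$ is at most $|\tau|$, and it is at most $2/K$ if $\tau\in2\pi K!\,\mathbb Z$. So $I$ is Besicovitch almost periodic. However, $T_{j+1}/T_j\to\infty$, and hence
\[
\|x(\cdot+\tau)-x\|_{B^2}^2\ge\sup_k2\sin^2\frac{\tau}{2k}\ge1\qquad(|\tau|\ge\pi),
\]
as one sees by taking $k=\lceil|\tau|/\pi\rceil$. So $x$ is not Besicovitch almost periodic.
\end{example}

\section{Conclusion}

For the equations \eqref{chain} and \eqref{pde}, under the stated hypotheses, boundedness in the mean alone makes a solution Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution. The notion introduced in \cite{LCL} therefore supports a Massera theorem, which the Bohr and classical Besicovitch notions do not. Among strongly connected neural networks, the undelayed sign-symmetric paths are the only architectures for which this holds with arbitrary weights. For every other one, an additional assumption on the weights or on the noise is needed. We have not treated noise that is delayed or that depends on other neurons, and we have not classified the architectures that are not strongly connected.

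\end{document}
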